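# A short proof of asymptotic normality for weighted local linear composite quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted local linear composite quantile estimator of Sun, Gai and Lin (2013) estimates a regression function without assuming symmetric errors. We give a short, self-contained derivation of its asymptotic bias, variance and normality at an interior point, for fixed quantile levels and weights. The proof uses the subgradient inequality at finitely many nonrandom points, and needs neither an expansion of the loss nor a uniform convergence lemma. Under local regularity conditions, normality about the population fit holds whenever $h\to0$ and $nh\to\infty$. The leading bias is that of local linear least squares when the scale is locally constant, or when the errors, levels and weights are symmetric. In general there is a further bias term, which we compute under additional differentiability assumptions.

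*Keywords:* Nonparametric regression; Composite quantile regression; Asymmetric distribution; Subgradient; Asymptotic normality

## 1. Introduction

Local polynomial least squares (Fan and Gijbels, 1996) can be inefficient under heavy-tailed errors, and quantile regression (Koenker and Bassett, 1978) is a standard remedy. Zou and Yuan (2008) pooled several quantile levels through a common slope, calling the method composite quantile regression (CQR). Kai et al. (2010) developed its local linear version, which averages the fitted intercepts and relies on symmetric errors for consistency. Sun et al. (2013) removed the need for symmetry by using a weighted average. Their main result is the asymptotic normality of this estimator, from which the optimal weights follow.

The usual proof for local CQR is that of Kai et al. (2010); see also Huang and Lin (2021). The identity of Knight (1998) splits the loss into a linear term and an integral remainder, and the remainder is approximated by a quadratic. The convexity lemma (Pollard, 1991) makes this approximation uniform, and a further argument transfers it to the minimizers. The shortest general treatment of the last two steps known to us is Hjort and Pollard (1993). Recently, in a panel model, Chiang et al. (2026) used subgradients at finitely many points to approximate the loss, and then applied the convexity step.

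In this paper we do not approximate the loss at all. Its subgradient at any point confines every minimizer to a half-space. At a nonrandom point that subgradient is a sum of independent bounded terms, so Chebyshev's inequality controls it. Finitely many such half-spaces then locate the estimator. One short geometric lemma, proved in full, thus replaces Knight's identity, the convexity lemma and the comparison of minimizers. The only central limit theorem needed is the scalar one.

The underlying principles are not new. Testing a solution against a monotone map at other points is the device of Minty (1962). Monotone scores and subgradients were used in asymptotic theory by Brown (1985), Ritov (1987) and Niemiro (1992), and our lemma is a subgradient counterpart of the Basic Corollary of Hjort and Pollard (1993). Centring at the population fit follows Guerre and Sabbah (2012).

Section 2 defines the estimator, and Section 3 states its asymptotic properties and the optimal weights. The regularity conditions and proofs are collected in the Appendix.

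## 2. Methodology

Let $(t_i,y_i)$, $i=1,\dots,n$, be independent observations from
$$Y=m(T)+\sigma(T)\varepsilon,$$
where $\sigma>0$, the covariate $T$ has density $g$, and $\varepsilon$ is independent of $T$ with distribution function $F$ and density $f$. The normalization $E\varepsilon=0$, $\operatorname{var}\varepsilon=1$ identifies $m$ and $\sigma$ but is not used in the proofs. The target is $m(t_0)$. We write $m_0,\sigma_0,g_0$ for the values of $m,\sigma,g$ at $t_0$.

### 2.1. Local linear CQR

Fix levels $0<\tau_1<\dots<\tau_q<1$ and constants $\lambda_1,\dots,\lambda_q>0$. Put $\rho_\tau(r)=r\{\tau-I(r<0)\}$ and $u_i=(t_i-t_0)/h$, where $h$ is the bandwidth. For a kernel $K$, let $(\hat a_1,\dots,\hat a_q,\hat b)$ be any measurable minimizer of
$$\sum_{k=1}^q\lambda_k\sum_{i=1}^n\rho_{\tau_k}\{y_i-a_k-b(t_i-t_0)\}K(u_i).\tag{2.1}$$
A minimizer exists because the loss is convex, piecewise linear and nonnegative. The standard choice is $\tau_k=k/(q+1)$ and $\lambda_k=1$.

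### 2.2. Weighted local linear CQR

Let $c_k=F^{-1}(\tau_k)$. Since $\hat a_k$ estimates $m_0+\sigma_0c_k$, one takes
$$\hat m(t_0)=\sum_{k=1}^q\omega_k\hat a_k,\qquad\text{where}\quad\sum_{k=1}^q\omega_k=1,\quad\sum_{k=1}^q\omega_kc_k=0.\tag{2.2}$$
The weights $\omega_k$ are fixed and may be negative.

## 3. Asymptotic properties

Write $f_k=f(c_k)$, $\mu_j=\int u^jK(u)\,du$ and $\nu_0=\int K^2(u)\,du$. Define
$$\xi_i=\sum_{k=1}^q\omega_k\frac{\tau_k-I(\varepsilon_i\le c_k)}{f_k},\qquad A_{kl}=\frac{\min(\tau_k,\tau_l)-\tau_k\tau_l}{f_kf_l}.$$
Then $E\xi_i=0$ and $\operatorname{var}\xi_i=R(\omega):=\omega^\top A\omega$. As a function of $\varepsilon_i$, the variable $\xi_i$ is a step function with jump $\omega_k/f_k$ at $c_k$. It is therefore nondegenerate for every $\omega\ne0$, so $A$ is positive definite.

### 3.1. Asymptotic bias, variance and normality

The *population fit* is the zero of the expected subgradient of (2.1), constructed in Step 1 of the Appendix. Denote its intercepts by $a_{h,k}$ and put
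$$\beta_h=\sum_k\omega_ka_{h,k}-m_0.$$
Let $\gamma_h$ be the same quantity for the model $Y=\sigma(T)\varepsilon$. Both are nonrandom, and $\gamma_h$ does not depend on $m$.

**Theorem 1.** *Assume (2.2) and Conditions (A)–(D) of the Appendix. If $h\to0$ and $nh\to\infty$, then*
$$\hat m(t_0)-m(t_0)=\beta_h+\frac{\sigma_0}{g_0\,nh}\sum_{i=1}^nK(u_i)\xi_i+o_p\{(nh)^{-1/2}\}.\tag{3.1}$$
*The asymptotic conditional bias and variance, that is, the mean and variance given $t_1,\dots,t_n$ of the right side without its remainder, are respectively*
$$\beta_h=\tfrac12m''(t_0)\mu_2h^2+\gamma_h+o(h^2),\qquad\text{where }\gamma_h\to0,\tag{3.2}$$
$$\frac{V}{nh}\{1+o_p(1)\},\qquad\text{where }V=\frac{\nu_0\sigma_0^2}{g_0}R(\omega).\tag{3.3}$$
*Moreover, both unconditionally and conditionally on $t_1,\dots,t_n$ (in probability),*
$$\sqrt{nh}\,\{\hat m(t_0)-m(t_0)-\beta_h\}\xrightarrow{d}N(0,V).\tag{3.4}$$

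Call the setting *symmetric* if $\varepsilon$ is symmetric about zero, $\tau_{q+1-k}=1-\tau_k$ and $\lambda_{q+1-k}=\lambda_k$.

**Proposition 1.** *Assume (2.2) and Conditions (A)–(D).*

(i) *If $\sigma$ is constant near $t_0$, then $\gamma_h=0$ for small $h$.*

(ii) *If the setting is symmetric and $\omega_{q+1-k}=\omega_k$, then $\gamma_h=0$ for small $h$.*

(iii) *If $\sigma$ and $g$ are differentiable at $t_0$ and $f$ is differentiable at each $c_k$, then $\gamma_h=\gamma h^2+o(h^2)$. Here, with $\sigma_1=\sigma'(t_0)$ and $\bar c=\sum_k\lambda_kf_kc_k/\sum_k\lambda_kf_k$,*
$$\gamma=-\mu_2\left[\sigma_1\bar c\left\{\frac{g'(t_0)}{g_0}-\frac{\sigma_1}{\sigma_0}\right\}+\frac{\sigma_1^2}{2\sigma_0}\sum_k\omega_k\frac{f'(c_k)}{f_k}(c_k-\bar c)^2\right].\tag{3.5}$$

In cases (i) and (ii), and in case (iii) with $\gamma=0$, we obtain for $nh^5=O(1)$ the familiar form
$$\sqrt{nh}\,\{\hat m(t_0)-m(t_0)-\tfrac12m''(t_0)\mu_2h^2\}\xrightarrow{d}N(0,V).\tag{3.6}$$

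**Remark 1.** By (3.4), statement (3.6) holds if and only if $\sqrt{nh}\{\beta_h-\frac12m''(t_0)\mu_2h^2\}\to0$. So, under (A)–(D), Theorem 1 contains (3.6) whenever (3.6) is true. The following examples show that it is not always true.

First, a common slope cannot match the different quantile slopes $m'(t_0)+c_k\sigma'(t_0)$. Let $T$ be uniform on $[-1,1]$, $t_0=0$, $m\equiv0$ and $\sigma(t)=e^t$, and let $\varepsilon+1$ be standard exponential. Use the standard loss with $q=2$. Then
$$c_1=\log(3/2)-1,\qquad c_2=\log3-1,\qquad\bar c=(2c_1+c_2)/3,\qquad f'(c_k)/f_k=-1.$$
The constraints (2.2) force $\sum_k\omega_kc_k^2=-c_1c_2$, so
$$\gamma=\mu_2\{\bar c+\tfrac12(\bar c^2-c_1c_2)\}\approx-0.268\,\mu_2.$$
For $h=n^{-1/5}$, the left side of (3.6) therefore tends to $N(\gamma,V)$. No such term appears when each level has its own slope, as in Chen and Lin (2022).

Second, (3.6) needs some upper bound on $h$. If $\sigma$ is constant and $m(t)=(t-t_0)^4$, Step 4 of the proof, with the intercepts shifted by $\mu_4h^4$, gives $\beta_h\sim\mu_4h^4$. Hence (3.6) fails when $nh^9\to\infty$.

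**Remark 2.** The text of Sun et al. (2013) was available to us only through its Section 2.1. Our formulation follows their introduction, the corresponding theorem of Kai et al. (2010), and the weight constraints in Chen and Lin (2022). We have not compared it with their printed hypotheses or bias formula. By Remark 1, a statement covering asymmetric heteroscedastic errors cannot omit $\gamma_h$.

### 3.2. Optimal weights

Let $q\ge2$, and let $B$ be the $q\times2$ matrix whose $k$th row is $(1,c_k)$.

**Corollary 1.** *Under the conditions of Theorem 1, the unique weights minimizing $V$ subject to (2.2) are*
$$\omega^*=A^{-1}B(B^\top A^{-1}B)^{-1}(1,0)^\top.$$
*In the symmetric setting, $\omega^*$ and the uniform weights both give asymptotic bias $\frac12m''(t_0)\mu_2h^2+o(h^2)$, and $R(\omega^*)\le R(\mathbf 1/q)$.*

## Appendix

### A.1. Regularity conditions

(A) $m$ is twice differentiable at $t_0$.

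(B) $g$ and $\sigma$ are continuous and positive at $t_0$. In particular, $t_0$ is interior to the support of $T$.

(C) $f$ is continuous and positive in a neighbourhood of each $c_k$.

(D) $K$ is a bounded symmetric probability density with compact support.

Kernels with unbounded support are treated in Remark 3.

### A.2. A half-space lemma

**Lemma 1.** *Let $D$ be a symmetric positive definite matrix, and let $X_n$, $Z_n$ and $G_n(v)$, $v\in\mathbb R^d$, be random vectors in $\mathbb R^d$ with $Z_n=O_p(1)$. Suppose that, for each fixed $v$,*
$$G_n(v)^\top(X_n-v)\le0\qquad\text{and}\qquad G_n(v)=D(v-Z_n)+o_p(1).$$
*Then $X_n-Z_n=o_p(1)$.*

**Proof.** Use the inner product $\langle x,y\rangle=x^\top Dy$ and its norm. Given $\delta,M>0$, choose a finite $\delta$-net of the ball of radius $M+6\delta$ about the origin. Consider the event that $\|Z_n\|\le M$ and that $\|D^{-1}G_n(v)-(v-Z_n)\|\le\delta$ at every net point $v$.

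Suppose that on this event $X_n-Z_n=re$, with $\|e\|=1$ and $r\ge9\delta$. Take a net point $v$ within $\delta$ of $Z_n+6\delta e$. Then
$$D^{-1}G_n(v)=6\delta(e+p_1),\qquad X_n-v=(r-6\delta)(e+p_2),\qquad\|p_1\|,\|p_2\|\le\tfrac13.$$
Since $\langle e+p_1,e+p_2\rangle\ge1-\frac23-\frac19>0$, we get $G_n(v)^\top(X_n-v)>0$, a contradiction. As the net is finite, it follows that
$$\limsup_nP(\|X_n-Z_n\|\ge9\delta)\le\limsup_nP(\|Z_n\|>M).$$
Now let $M\to\infty$. ∎

### A.3. Proof of Theorem 1

Put $N=nh$ and $\theta=(a_1,\dots,a_q,hb)^\top$. Let $x_k(u)=e_k+ue_{q+1}$, where $e_1,\dots,e_{q+1}$ are the coordinate vectors. Define
$$z_k(\theta,u)=\frac{x_k(u)^\top\theta-m(t_0+hu)}{\sigma(t_0+hu)},\qquad\theta_0=(m_0+\sigma_0c_1,\dots,m_0+\sigma_0c_q,0)^\top.$$
Thus $y_i\le x_k(u_i)^\top\theta$ exactly when $\varepsilon_i\le z_k(\theta,u_i)$. As $(h,\theta)\to(0,\theta_0)$, we have $z_k(\theta,u)\to c_k$ uniformly on the support of $K$.

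The convex function $a\mapsto\rho_\tau(y-a)$ has subgradient $I(y\le a)-\tau$. Hence
$$S_n(\theta)=\frac1N\sum_{i,k}\lambda_kK(u_i)x_k(u_i)\big[I\{\varepsilon_i\le z_k(\theta,u_i)\}-\tau_k\big]$$
is a subgradient at $\theta$ of the loss (2.1) divided by $N$. Since $\hat\theta$ minimizes the loss,
$$S_n(\theta)^\top(\hat\theta-\theta)\le0\qquad\text{for every }\theta.\tag{A.1}$$

*Step 1: the population fit.* The mean of $S_n(\theta)$ is
$$\Psi_h(\theta)=\sum_k\lambda_k\int K(u)x_k(u)\big[F\{z_k(\theta,u)\}-\tau_k\big]g(t_0+hu)\,du.$$
We have $\Psi_h(\theta_0)\to0$. Differentiating under the integral and using $\mu_1=0$ shows that, as $(h,\theta)\to(0,\theta_0)$, the Jacobian of $\Psi_h$ tends to
$$D=\frac{g_0}{\sigma_0}\operatorname{diag}\Big(\lambda_1f_1,\dots,\lambda_qf_q,\ \mu_2\sum_k\lambda_kf_k\Big).$$
So, on a fixed small closed ball about $\theta_0$ and for small $h$, the map $\theta\mapsto\theta-D^{-1}\Psi_h(\theta)$ is $\frac12$-Lipschitz and moves $\theta_0$ by $o(1)$. By the contraction principle, $\Psi_h$ has exactly one zero $\theta_h$ in that ball, and $\theta_h\to\theta_0$. This is the population fit. Integrating the Jacobian along a segment gives
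$$\Psi_h(\theta)=\{D+o(1)\}(\theta-\theta_h)\qquad\text{as }(h,\theta)\to(0,\theta_0).\tag{A.2}$$

*Step 2: the subgradient at one point.* Let
$$W_n=N^{-1/2}\sum_{i,k}\lambda_kK(u_i)x_k(u_i)\{\tau_k-I(\varepsilon_i\le c_k)\}.$$
It has mean zero and bounded variance, so $W_n=O_p(1)$. Fix $v$ and put $\theta=\theta_h+v/\sqrt N$. Then
$$\sqrt N S_n(\theta)+W_n=N^{-1/2}\sum_{i,k}\lambda_kK(u_i)x_k(u_i)\big[I\{\varepsilon_i\le z_k(\theta,u_i)\}-I(\varepsilon_i\le c_k)\big].$$
Its mean is $\sqrt N\Psi_h(\theta)$, which tends to $Dv$ by (A.2). By independence over $i$ and the Cauchy–Schwarz inequality over $k$, each coordinate has variance at most
$$q\sum_k\lambda_k^2\int K^2(u)(1+u^2)\,\big|F\{z_k(\theta,u)\}-\tau_k\big|\,g(t_0+hu)\,du\longrightarrow0.$$
Chebyshev's inequality gives
$$G_n(v):=\sqrt N S_n(\theta_h+v/\sqrt N)=Dv-W_n+o_p(1).\tag{A.3}$$

*Step 3: variance and normality.* By (A.1) and (A.3), Lemma 1 applies with $X_n=\sqrt N(\hat\theta-\theta_h)$ and $Z_n=D^{-1}W_n$. Therefore
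$$\sqrt N(\hat\theta-\theta_h)=D^{-1}W_n+o_p(1).$$
Multiplying by $(\omega^\top,0)$ gives (3.1).

Given the design, the variables $\sigma_0g_0^{-1}N^{-1/2}K(u_i)\xi_i$ are independent, centred and bounded by a constant times $N^{-1/2}$. Their variances add up to
$$\sigma_0^2g_0^{-2}R(\omega)\,N^{-1}\sum_iK^2(u_i).$$
This tends to $V>0$ in probability, because $N^{-1}\sum_iK^2(u_i)$ has mean tending to $g_0\nu_0$ and variance $O(1/N)$. This proves (3.3).

Every subsequence has a further subsequence on which that convergence is almost sure, and there Lindeberg's theorem gives the conditional limit $N(0,V)$ for the sum. A remainder $r_n=o_p(1)$ is also conditionally negligible, since $P(|r_n|>\delta\mid t_1,\dots,t_n)$ has mean tending to zero. Hence (3.4) holds conditionally, and bounded convergence gives the unconditional version.

*Step 4: the bias.* Let a superscript $\circ$ mark the quantities for the model with $m\equiv0$. By Step 1,
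$$\gamma_h=(\omega^\top,0)\theta_h^\circ\longrightarrow\sigma_0\sum_k\omega_kc_k=0.$$
Form $\tilde\theta$ from $\theta_h^\circ$ by adding $m_0+\frac12m''(t_0)\mu_2h^2$ to each intercept and $hm'(t_0)$ to the last coordinate. Then $\tilde\theta\to\theta_0$, and Taylor's formula gives, uniformly on the support of $K$,
$$z_k(\tilde\theta,u)-z_k^\circ(\theta_h^\circ,u)=\frac{m''(t_0)h^2}{2\sigma_0}(\mu_2-u^2)+o(h^2).$$
Since $\Psi_h^\circ(\theta_h^\circ)=0$, the mean value theorem for $F$ yields
$$\Psi_h(\tilde\theta)=\frac{g_0m''(t_0)h^2}{2\sigma_0}\sum_k\lambda_kf_k\int K(u)x_k(u)(\mu_2-u^2)\,du+o(h^2).$$
Each integral vanishes, by the definition of $\mu_2$ and the symmetry of $K$. So (A.2) gives $\theta_h=\tilde\theta+o(h^2)$. Multiplying by $(\omega^\top,0)$ proves (3.2). ∎

**Remark 3.** In Theorem 1, compact support of $K$ may be replaced by $\int|u|^3K(u)\,du<\infty$, provided that $f$ is continuous and $f$, $g$, $1/\sigma$ and $m''$ are bounded on $\mathbb R$. This covers the Gaussian kernel. Indeed, the integrands above converge for each $u$ and are bounded by a constant times $K(u)(1+|u|)^3$. In Step 4 this applies to the integrand of $h^{-2}\{\Psi_h(\tilde\theta)-\Psi_h^\circ(\theta_h^\circ)\}$. Dominated convergence then gives the same limits.

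### A.4. Proof of Proposition 1

Take $m\equiv0$ and write $\theta_h=(a_1,\dots,a_q,s)^\top$, so that $\gamma_h=\sum_k\omega_ka_k$.

(i) For small $h$ we have $\Psi_h(\theta_0)=0$. Thus $\theta_h=\theta_0$ and $\gamma_h=0$.

(ii) Since $F(-z)=1-F(z)$, the map $(a_1,\dots,a_q,s)\mapsto-(a_q,\dots,a_1,s)$ preserves the zeros of $\Psi_h$ and fixes $\theta_0$. By local uniqueness it fixes $\theta_h$. Hence $a_{q+1-k}=-a_k$ and $\gamma_h=0$.

(iii) We have $z_k(\theta_0,u)=c_k-hu\,c_k\sigma_1/\sigma_0+o(h)$, and so $\Psi_h(\theta_0)=-h\sigma_1\bar c\,De_{q+1}+o(h)$. By (A.2), $a_k=\sigma_0c_k+o(h)$ and $s=h\sigma_1\bar c+o(h)$. Therefore, uniformly on the support of $K$,
$$d_k(u):=z_k(\theta_h,u)-c_k=hu\,\sigma_1(\bar c-c_k)/\sigma_0+o(h).$$
Expanding $F$ at $c_k$ in the $k$th equation of $\Psi_h(\theta_h)=0$ gives
$$\int K(u)\Big\{d_k(u)+\frac{f'(c_k)}{2f_k}d_k^2(u)\Big\}g(t_0+hu)\,du=o(h^2).$$
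Multiply by $\omega_k$ and sum over $k$. By (2.2), $\sum_k\omega_kd_k(u)=(\gamma_h+su)/\sigma(t_0+hu)$ exactly. Hence
$$\gamma_h\Big\{\frac{g_0}{\sigma_0}+o(1)\Big\}+h^2\mu_2\sigma_1\bar c\,\Big(\frac g\sigma\Big)'(t_0)+\frac{h^2\mu_2g_0\sigma_1^2}{2\sigma_0^2}\sum_k\omega_k\frac{f'(c_k)}{f_k}(c_k-\bar c)^2=o(h^2).$$
Solving for $\gamma_h$ gives (3.5). ∎

### A.5. Proof of Corollary 1

The $c_k$ are distinct, so $B$ has rank two. The constraints read $B^\top\omega=(1,0)^\top$, and $\omega^*$ satisfies them. For any feasible $\omega$, the difference $\omega-\omega^*$ is orthogonal to the columns of $B$, and hence to $A\omega^*$. Thus
$$R(\omega)=R(\omega^*)+R(\omega-\omega^*),$$
which proves optimality and uniqueness.

In the symmetric setting the uniform weights are feasible, so $R(\omega^*)\le R(\mathbf 1/q)$. Reversing the order of the weights preserves both $R$ and the constraints, so $\omega^*$ is symmetric by uniqueness. Proposition 1(ii) and (3.2) then give the bias for both choices. ∎
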